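# A Topological Collapse Theorem for Continuous Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For discrete structural causal models (SCMs), observation never determines the results of experiments. We show that for continuous variables this barrier generically disappears under a regularity assumption: each mechanism has $k\ge2$ bounded derivatives in its observed parents and in a nondegenerate private noise. Hidden confounding is unrestricted, and no functional form or prior is assumed. For a comeager and prevalent set of $C^k$ models, *every* model of this regularity with the same observational distribution contains all of the true arrows and hidden common causes. No experiments could establish more about the diagram. When a bound on the derivatives is known, these features are statistically verifiable on an open dense set, with error control at every sample size. Within such a bounded class, the observational distributions that determine all interventional distributions are moreover comeager in the weak topology. We also show that the validity of covariate adjustment can generically be read off the observed distribution.

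## 1 Introduction and Motivation

A standard argument says that observation cannot reveal causal direction. Any joint distribution of two variables can be generated by drawing either one first and computing the other from it and independent noise [22, Prop. 4.1]. A hidden common cause gives a third explanation. The causal hierarchy theorem [2] generalizes the point: observations underdetermine experiments, and experiments underdetermine counterfactuals.

Ibeling and Icard [16] gave this theorem a topological form. For discrete variables, the set on which experiments collapse to observations is empty, and the set on which counterfactuals collapse to experiments is meager. Since weakly open sets are the statistically verifiable hypotheses [12, 4], their results limit what data can certify. They left open the case of continuous variables. They also proposed using topology to assess the assumptions under which causal inference does succeed.

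The familiar assumptions involve a trade-off. Faithfulness is generic, even nonparametrically [19, 3], but it yields only an equivalence class of graphs [24]. Linear non-Gaussian, additive-noise and post-nonlinear models orient individual edges [23, 14, 27], but only for mechanisms of a special form (see [20] for a recent survey). It has long been suggested that the causal factorization should be the smoother or simpler one [25, 17]. Bayesian versions of this idea allow flexible mechanisms, with guarantees relative to a prior and a possible residual error [9]. We ask whether a plain smoothness assumption, of the kind usual in nonparametric statistics, can make causal conclusions verifiable against all competing explanations.

We show that it can. Fix a finite order of smoothness $k\ge2$.

1. The observational distribution of a generic model forces every arrow and every hidden common cause of that model (Thm. 1). It even distinguishes one common cause of three variables from three pairwise ones. Genericity holds in both category and measure.
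2. Given a bound on the derivatives, the collapse set that is empty in [16] becomes comeager in the weak topology (Thm. 2).
3. With such a bound, both conclusions can be learned by procedures whose error is controlled over the entire class (Cor. 2).
4. Generically, a set of covariates removes confounding exactly when the regression on the treatment is $C^k$ (Thm. 3).

Bayes' rule operates on densities, and a density has one derivative fewer than the mechanism that produces it. Consequently the finest variation of the joint density in a variable $X$ comes from the mechanism for $X$ alone. Isolating that variation simulates an intervention on $X$ (Lem. 1).

The closest precedents for this idea are in econometrics. Caetano [5] tests exogeneity at a bunching point of the treatment, and bunching and kink designs identify effects from such irregularities [6, 7]. Those methods start from a known irregularity and a known causal direction, whereas we assume neither. Our passage from one example to a generic statement adapts the polynomial argument of [19, 3]. Our treatment of common causes uses weak regularity [11] and a Ramsey argument from communication complexity [8].

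We define the models in §2, prove the basic estimate in §3, and introduce topologies in §4. The main results are in §5. Every proof that is sketched or omitted in the text is given in full in the appendices.

## 2 Structural Causal Models

**Notation.** Let $I=[0,1]$ and $[d]=\{1,\dots,d\}$. Fix an integer $k\ge2$ and a set $\mathbf V$ of $n\ge2$ variables with range $I$. For a function $h$ on a cube, $\|h\|_j$ is the largest essential supremum of its partial derivatives of order at most $j$. It is finite exactly when the derivatives of order $j-1$ exist and are Lipschitz. The letter $C$ denotes constants depending only on $n$, $k$ and the bound $B$ below.

### 2.1 Smooth SCMs and Their Distributions

**Definition 1.** A *structure* $\Gamma$ consists of a directed acyclic graph on $\mathbf V$ and finitely many latent variables, each with a set of children in $\mathbf V$. A *causal order* is a total order extending the graph. The *features* of $\Gamma$ are its arrows $W\to X$ and its *confounded sets*: the sets $\mathbf S\subset\mathbf V$, $|\mathbf S|\ge2$, whose members are all children of one latent. The *diagram* $\mathcal D(\Gamma)$ is the set of features.

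The diagram is the mDAG of Evans [10]. It refines the usual graph with directed and bidirected edges.

**Definition 2.** In an *SCM* on $\Gamma$, the latents and the private noises $U_V$ are independent and uniform on $I$, and
$$V=f_V(w,l,U_V).$$
Here $w$ and $l$ are the values of the observed and latent parents of $V$. The function $f_V$ is measurable, and $f_V(w,l,\cdot)$ is an increasing bijection of $I$. Its inverse $F_V(\cdot\mid w,l)$ is the conditional distribution function of $V$. Put $q_V=\partial_vF_V$. The SCM is *$k$-smooth with bound $B$* if, for all $V$ and $l$,
$$\|F_V(\cdot\mid\cdot,l)\|_k\le B,\qquad q_V\ge1/B .$$

By implicit differentiation, this gives $\|f_V(\cdot,l,\cdot)\|_k\le C$. Up to a change of $B$, the definition could equally be stated for $f_V$. Dependence on latents need only be measurable, and a latent may have a single child. Thus noise may be multidimensional and need not preserve ranks.

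The observational density of $\mathcal M$, and the density of $\mathbf V\setminus\mathbf S$ under the intervention $\mathbf S:=c$, are
$$p^{\mathcal M}=\int\prod_{V}q_V\,dl,\qquad p^{\mathcal M}_c=\int\prod_{V\notin\mathbf S}q_V\Big|_{\mathbf S=c}\,dl .$$

**Example 1.** Let $X$ be uniform and $F_Y(y\mid x)=y+b(y)\cos2\pi x$, where $b\in C^k$ is small and vanishes at $0$ and $1$. The reversed model without latents has
$$F_X(x\mid y)=x+b'(y)\frac{\sin2\pi x}{2\pi}.$$
This is $k$-smooth only if $b^{(k)}$ is Lipschitz. Reversing the arrow has cost a derivative.

### 2.2 SCM Classes

**Definition 3.** We use three classes.

- $\mathfrak M^k$ is the class of all $k$-smooth SCMs, on any structure and with any bound.
- $\mathfrak M^{k,B}$ is the subclass with bound $B$. We always take $B>1$.
- $\mathfrak M^k_\Gamma\subset\mathfrak M^k$ is the class of SCMs on $\Gamma$ in which each $F_V$ is $C^k$ in all its arguments and $q_V>0$.

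A mechanism may ignore some of its parents. We call the mechanism $F_V=v$ *trivial*.

## 3 The Causal Hierarchy

### 3.1 Collapse of the Hierarchy

Levels 1, 2 and 3 of a model are its observational distribution, its family of interventional distributions, and its joint counterfactual distribution [2, 16]. A *rival* of $\mathcal M$ is any $\mathcal M'\in\mathfrak M^k$ with $p^{\mathcal M'}=p^{\mathcal M}$. A rival may have another causal order and any number of latents. It need not be generic or faithful.

**Definition 4.** Let $\mathfrak S_1^B=\{p^{\mathcal M}:\mathcal M\in\mathfrak M^{k,B}\}$. The *collapse set* $\mathfrak C_1^B$ consists of those $p\in\mathfrak S_1^B$ for which all models in $\mathfrak M^{k,B}$ with density $p$ agree at Level 2.

The discrete counterpart of this set is empty [16, Prop. 2].

### 3.2 Probes

The following test functions isolate the top derivative of a density near a point.

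**Definition 5.** A *probe* at $c\in(0,1)$ of width $\delta$ is a function $\beta=\gamma^{(k-1)}$, where $\gamma\in C^\infty$ has compact support in $(0,1)\cap(c-\delta,c+\delta)$, $\int\gamma=0$ and $\int|\gamma|\le1$.

**Lemma 1.** Let $\mathcal M\in\mathfrak M^{k,B}$ have causal order $\prec$. Let $\mathbf S=\{X_1\prec\dots\prec X_s\}$, let $\mathbf Z$ be a set of variables preceding $X_1$, and let $\mathbf R=\mathbf V\setminus(\mathbf S\cup\mathbf Z)$. Fix $c\in(0,1)^{\mathbf S\cup\mathbf Z}$ and probes $\beta_j$ at $c_{X_j}$ of widths $\delta_j$. Define functions of $(r,l)$ by
$$\varphi_j=\int\beta_j(x)\,q_{X_j}(x\mid w,l)\,dx,\qquad \rho=\prod_{V\notin\mathbf S}q_V,$$
with all free arguments in $\mathbf S\cup\mathbf Z$ set to $c$. Then $|\varphi_j|\le B$, and for every smooth $g$ on $I^{\mathbf R}$,
$$\left|\int g(r)\prod_j\beta_j(x_j)\,p^{\mathcal M}(x,c_{\mathbf Z},r)\,dx\,dr-\int g\,\rho\prod_j\varphi_j\,dr\,dl\right|\le C\|g\|_k\,\Delta,\tag{1}$$
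where $\Delta=\sum_j\delta_j\prod_{i>j}\|\beta_i\|_k$.

*Proof sketch.* The density of $X_1$ has $k-1$ derivatives, but expectations over later variables have $k$ derivatives in $x_1$. A narrow probe therefore treats those expectations as constant, which amounts to setting $X_1:=c_{X_1}$. Repeat for $X_2,\dots,X_s$. ∎

Choosing the probes in the order $s,s-1,\dots,1$ makes $\Delta$ as small as we wish. When $\mathbf Z=\varnothing$, the function $\rho$ is the joint density of $\mathbf R$ and the latents under $\mathbf S:=c$. Thus (1) says that an observational expectation approximates a weighted interventional one. Each weight $\varphi_j$ depends only on the parents of $X_j$.

## 4 Two Topologies

### 4.1 The Weak Topology

For an order $\prec$, let $\mathcal K_\prec$ be the set of tuples $(F_V)_V$ of latent-free mechanisms with bound $B$, where $F_V$ takes all predecessors of $V$ as parents. By Arzelà–Ascoli, $\mathcal K_\prec$ is compact in the uniform norm, and the densities $q_V$ vary continuously on it.

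The latents of a model in $\mathfrak M^{k,B}$ with order $\prec$ select a random element of $\mathcal K_\prec$. Conversely, any law on $\mathcal K_\prec$ can be generated by one latent. As with the standard form of [16], we may therefore represent these models by the compact space $\mathfrak P(\mathcal K_\prec)$ of probability measures with the weak topology. Observational densities and interventional expectations are continuous on this space.

It follows that $\mathfrak S_1^B$ is compact. Its densities are uniformly Lipschitz, so its weak and uniform topologies coincide.

### 4.2 The $C^k$ Topology

The tuples $(F_V)_V$ of $C^k$ functions with arguments prescribed by $\Gamma$, and with $F_V(0\mid\cdot)=0$ and $F_V(1\mid\cdot)=1$, form a separable affine Banach space $\mathfrak A_\Gamma$. The class $\mathfrak M^k_\Gamma$ is an open subset of it, hence a Baire space.

A Borel subset of $\mathfrak A_\Gamma$ is *shy* if some compactly supported probability measure vanishes on all its translates. Shyness extends the notion of a Lebesgue null set and is preserved by countable unions [15]. A subset of $\mathfrak M^k_\Gamma$ is *prevalent* if its complement in $\mathfrak M^k_\Gamma$ lies in a shy set. We call it *generic* if it is both comeager and prevalent.

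A map on $\mathfrak A_\Gamma$ is *polynomial* if, after a choice of origin, it is a finite sum of diagonals of multilinear maps. For example, $\mathcal M\mapsto p^{\mathcal M}$ extends to a continuous polynomial map $\mathfrak A_\Gamma\to C(I^{\mathbf V})$.

**Lemma 2.** Let $Q$ be a continuous polynomial map from $\mathfrak A_\Gamma$ to a normed space. Let $K$ be a closed subset of that space, contained in a linear subspace $N$ that need not be closed. If $Q$ takes a value outside $N$, then $Q^{-1}(K)$ is closed, nowhere dense and shy.

*Proof.* Modulo $N$, the map $Q$ is a nonzero polynomial. If it is constant, then $Q^{-1}(K)$ is empty. Otherwise let $Q_d$ be its nonzero homogeneous part of highest degree, and choose $h$ with $Q_d(h)\ne0$. For every $F$, the polynomial $t\mapsto Q(F+th)\bmod N$ has leading coefficient $Q_d(h)$, so it has at most $d$ roots. Hence the closed set $Q^{-1}(K)$ meets each line in direction $h$ in finitely many points. It therefore has empty interior, and Lebesgue measure on a segment in direction $h$ vanishes on all its translates. ∎

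## 5 Collapse is Comeager

### 5.1 Causal Diagrams

For a feature $e$, let $K^B_e$ be the uniform closure of the set of densities of models in $\mathfrak M^{k,B}$ whose structure lacks $e$. This set is compact.

We sort the models lacking $e$ into finitely many *types*. For an arrow there is one type. A model lacking a confounded set $\mathbf S$ has type $(X_1,\dots,X_s;\mathbf Z)$ if one of its causal orders lists $\mathbf S$ in this sequence and $\mathbf Z$ is the set of observed parents common to all of $\mathbf S$. Define $K^B_\tau$ for each type $\tau$ in the same way, so that $K^B_e=\bigcup_\tau K^B_\tau$. Let $N_\tau$ be the linear span of $\bigcup_BK^B_\tau$.

**Lemma 3.** If $\mathcal M\in\mathfrak M^{k,B}$ lacks the arrow $W\to X$, then for every integer $a\ge1$ and every probe $\beta$ of width $\delta$,
$$\big|\mathbb E[\beta(X)\cos2\pi aW]\big|\le C\,(a^{-1}+\delta a^k).\tag{2}$$
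Moreover, for each $B>1$ there is a $C^k$ model with bound $B$ whose only nontrivial mechanism is $F_X(x\mid w)$ and whose density is not in $N_{W\to X}$.

*Proof sketch.* The weight $\varphi$ in Lemma 1 does not depend on $W$, so the oscillation in $W$ cancels. A mechanism that reads $W$ can make $\varphi$ oscillate in step with the cosine. ∎

**Lemma 4.** Let $\mathbf S$ be a confounded set of $\Gamma$, and let $\tau$ be a type of models lacking $\mathbf S$. Then some model in $\mathfrak M^k_\Gamma$ has density outside $N_\tau$.

*Proof sketch.* Apply many probes to each member of $\mathbf S$, producing an $s$-dimensional array of numbers. In a model of type $\tau$, no coordinate is shared by all the weights $\varphi_j$. The array is then approximately determined by a bounded number of bits, each of which ignores one index. With a common latent, the array can detect whether $a_1+\dots+a_{s-1}=a_s$. A Ramsey argument shows that boundedly many such bits cannot do this. ∎

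**Theorem 1 (Collapse of Structure).** Let $k\ge2$ and let $\Gamma$ be any structure. For every $B$, the set
$$\mathfrak G^B_\Gamma=\{\mathcal M\in\mathfrak M^k_\Gamma:\ p^{\mathcal M}\notin K^B_e\text{ for all }e\in\mathcal D(\Gamma)\}$$
is open, dense and prevalent. Consequently, for generic $\mathcal M\in\mathfrak M^k_\Gamma$, the diagram of every rival of $\mathcal M$ contains $\mathcal D(\Gamma)$.

*Proof.* Fix $e\in\mathcal D(\Gamma)$ and a type $\tau$ for $e$. By Lemma 3 or Lemma 4, the map $Q(\mathcal M)=p^{\mathcal M}$ takes a value outside $N_\tau$. Lemma 2 shows that $Q^{-1}(K^B_\tau)$ is closed, nowhere dense and shy. There are finitely many pairs $(e,\tau)$, which gives the first claim. Every rival has an integer bound, so the second claim holds on $\bigcap_{B=2}^\infty\mathfrak G^B_\Gamma$. ∎

**Remark 1.** The conclusion is exact. Any diagram containing $\mathcal D(\Gamma)$ is realized by adding ignored arrows and latents to $\mathcal M$, and this changes none of the three Levels. So a generic observational distribution excludes every diagram that experiments could exclude. Ansanelli, Wolfe and Spekkens [1] showed that the mDAG is precisely the structure that observations and interventions together can distinguish. Here observation suffices.

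**Corollary 1.** There are generic sets $\mathfrak H^k_\Gamma\subset\mathfrak M^k_\Gamma$ with the following properties.

(a) If $\mathcal M\in\mathfrak H^k_\Gamma$ and $\mathcal M'\in\mathfrak H^{k'}_{\Gamma'}$ agree at Level 1, then $k=k'$ and $\mathcal D(\Gamma)=\mathcal D(\Gamma')$. They therefore agree on every effect that the do-calculus [21] identifies from this diagram.

(b) If $\Gamma$ has no latents, every latent-free rival of $\mathcal M\in\mathfrak H^k_\Gamma$ agrees with $\mathcal M$ at Levels 2 and 3.

*Proof.* Apply Lemma 2 to the closed sets $\{p:\|p\|_k\le m\}$, $m\in\mathbb N$, with $N$ their union. A model with $F_X=x+b(x)$, where $b^{(k)}$ is continuous but not Lipschitz, and with all other mechanisms trivial, has density outside $N$. Hence $\|p^{\mathcal M}\|_k=\infty$ generically. Let $\mathfrak H^k_\Gamma$ be the set where this and Theorem 1 hold.

Since $\|p^{\mathcal M}\|_{k-1}<\infty$ always, the density determines $k$. Applying Theorem 1 in both directions gives (a). In (b), a causal order of the rival is also one of $\mathcal M$. In both models $F_V$ is then the conditional distribution function of $V$ given its predecessors, so the structural functions coincide (as in [18]). ∎

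### 5.2 Causal Effects

We now fix $B$ and allow every causal order and every pattern of confounding. Given an intervention $\mathbf S:=c$ with $c\in(0,1)^{\mathbf S}$ and a polynomial $g$ in the other variables, let
$$\operatorname{osc}_{c,g}(p)=\operatorname{diam}\Big\{\int g\,p^{\mathcal M}_c:\ \mathcal M\in\mathfrak M^{k,B},\ p^{\mathcal M}=p\Big\}.$$

**Lemma 5.** For all $\prec$, $c$, $g$ and $\varepsilon>0$, the set of $\mu\in\mathfrak P(\mathcal K_\prec)$ with $\operatorname{osc}_{c,g}(p^\mu)<\varepsilon$ is dense.

*Proof sketch.* A weakly small change to the mechanisms makes every weight $\varphi_j$ in (1) identically equal to $B$. Taking $g=1$, any rival with bound $B$ must then have $\prod_j\varphi_j$ close to its maximum $B^s$. Its weighted interventional expectations are therefore close to constant multiples of the unweighted ones. ∎

**Theorem 2 (Topological Collapse).** For all $k\ge2$ and $B>1$, the collapse set $\mathfrak C^B_1$ is a dense $G_\delta$ in $\mathfrak S^B_1$ with the weak topology. Its preimage in each $\mathfrak P(\mathcal K_\prec)$ is also a dense $G_\delta$.

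*Proof.* The pairs of models that have equal densities and differ by at least $\varepsilon$ on $\int g\,p_c$ form a compact set. Its image $\{p:\operatorname{osc}_{c,g}(p)\ge\varepsilon\}$ is therefore closed. By Lemma 5, the open complement has dense preimage in each $\mathfrak P(\mathcal K_\prec)$, and so it is dense in $\mathfrak S^B_1$. Intersect these open sets over all $\mathbf S$, all rational $c$ and $\varepsilon$, and all monomials $g$. Since $p_c$ is continuous in $c$, the intersection is $\mathfrak C^B_1$. The Baire category theorem finishes the proof. ∎

**Remark 2.** Theorem 2 uses the fact that weakly typical members of a bounded class attain the bound. It depends on the value of $B$, and we claim no measure-theoretic analogue. Theorem 1 has neither limitation.

### 5.3 Connection to Learning Theory

The hypotheses $p\notin K^B_e$ and $\operatorname{osc}_{c,g}(p)<\varepsilon$ are weakly open in $\mathfrak S^B_1$. The next result verifies them directly.

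**Corollary 2.** Fix $k$, $B$ and $\alpha\in(0,1)$. There is a procedure that takes i.i.d. observational samples, reports a set of features and an interval for each $\int g\,p_c$, and has the following properties.

(a) For every $\mathcal M\in\mathfrak M^{k,B}$, with probability at least $1-\alpha$, at all sample sizes, every reported feature is present and every interval contains the true value.

(b) If also $\mathcal M\in\mathfrak G^B_\Gamma$, then almost surely the reported set eventually equals $\mathcal D(\Gamma)$.

(c) If $p^{\mathcal M}\in\mathfrak C^B_1$, then almost surely every interval shrinks to the true value.

*Proof.* Let $D$ be the uniform distance between distribution functions. By [26] there are $\varepsilon_m\to0$ such that, under every law, the empirical law of $m$ samples is farther than $\varepsilon_m$ from the truth with probability at most $\alpha/(m(m+1))$. Let $\mathcal P_m$ be the set of densities in $\mathfrak S^B_1$ within $\varepsilon_m$ of the empirical law. Report $e$ when $\mathcal P_m\cap K^B_e=\varnothing$. Report the convex hull of the values of $\int g\,p_c$ over models with bound $B$ and density in $\mathcal P_m$.

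A union bound gives (a). By Borel–Cantelli, almost surely $p^{\mathcal M}\in\mathcal P_m$ for all large $m$, and $\mathcal P_m$ has $D$-diameter at most $2\varepsilon_m$. Compactness of $K^B_e$ gives (b). Compactness of the spaces $\mathfrak P(\mathcal K_\prec)$ gives (c). ∎

Since $\mathfrak G^B_\Gamma$ is open and dense, it contains a dense set of models with polynomial $F_V$. So (b) does not require the true mechanisms to be rough.

### 5.4 Covariate Adjustment

The next criterion uses only the joint distribution of a treatment, an outcome and covariates. All other variables, including mediators, may go unrecorded.

**Theorem 3.** Let $X\ne Y$, and let $\mathbf Z\subset\mathbf V\setminus\{X,Y\}$ contain no descendant of $X$ in $\Gamma$. For generic $\mathcal M\in\mathfrak M^k_\Gamma$, the following are equivalent.

(a) $\mathbf Z$ blocks every back-door path from $X$ to $Y$ in $\Gamma$, including paths through latents.

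(b) $p(y\mid x,z)=p_x(y\mid z)$ for all $x,y,z$.

(c) For every $z$ and every smooth $g$, the regression $x\mapsto\mathbb E[g(Y)\mid x,z]$ is $C^k$.

### 5.5 Limits of Collapse

Finiteness of $k$ cannot be dropped from Theorem 1, and the bound cannot be dropped from Theorem 2.

**Proposition 1.** Let $\mathbf V=\{X,Y\}$.

(a) Take a comeager set of latent-free $C^\infty$ models on $X\to Y$ and another on $Y\to X$, in the $C^\infty$ topology. Some member of the first agrees at Level 1 with some member of the second.

(b) Let $\Gamma$ consist of $X\to Y$ and one latent parent of both variables. Every comeager subset of $\mathfrak M^k_\Gamma$ contains two models that agree at Level 1 and differ at Level 2.

## 6 Conclusion

For continuous variables, a smoothness assumption has causal content. A common finite order of smoothness generically forces the whole diagram. A known bound makes the diagram's features verifiable and collapses Level 2 to Level 1 on a weakly comeager set.

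The assumption is substantive. It says that all mechanisms share an order of smoothness, and that each is as smooth in its observed parents as in its private noise. It says nothing about which variables cause which, or about where confounding occurs. We have not given efficient algorithms or sample-size bounds, and our witnesses use very fine scales. Those questions remain open, as do the cases of feedback and of mechanisms with unequal smoothness.

# Appendices

## A Proofs from §3

**Proof of Lemma 1.** Integration by parts gives
$$\varphi_j=(-1)^{k-1}\int\gamma_j\,\partial_x^kF_{X_j}\,dx,\tag{3}$$
so $|\varphi_j|\le B$.

We first prove a one-variable estimate. For functions $q,H$ on $I$ and a probe $\beta$ at $c$ of width $\delta$,
$$\Big|\int\beta qH-H(c)\int\beta q\Big|\le2^k\delta\,\|q\|_{k-1}\|H\|_k.\tag{4}$$
After $k-1$ integrations by parts, the difference equals, up to sign,
$$\int\gamma\,q^{(k-1)}\,(H-H(c))+\int\gamma\,G,\qquad G=\sum_{i=1}^{k-1}\binom{k-1}{i}q^{(k-1-i)}H^{(i)}.$$
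The first term is at most $\delta\|q\|_{k-1}\|H\|_k$ in absolute value. The function $G$ is Lipschitz with constant $(2^k-2)\|q\|_{k-1}\|H\|_k$. Since $\int\gamma=0$, the second term equals $\int\gamma\,(G-G(c))$. This proves (4).

For $0\le j\le s$, put
$$T_j=\int g\,\prod_{i\le j}\varphi_i\,\prod_{i>j}\beta_i(x_i)\prod_{V\notin\{X_1,\dots,X_j\}}q_V .$$
Here $\mathbf Z$ and $X_1,\dots,X_j$ are set to $c$, and all other variables and all latents are integrated out. The two terms in (1) are $T_0$ and $T_s$.

To compare $T_{j-1}$ with $T_j$, fix the latents and the variables preceding $X_j$. The factors $\varphi_i$ with $i<j$ and $q_V$ with $V\prec X_j$ are then constants, each bounded by $B$. No variable after $X_j$ has been set to $c$. Integrating those variables out therefore gives
$$H(x_j)=\mathbb E\Big[g\prod_{i>j}\beta_i(X_i)\Big],$$
where the later variables are computed by their structural functions from $x_j$, the fixed values, and independent uniform noises.

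For each value of the noises, these variables are compositions of at most $n$ maps with $\|\cdot\|_k\le C$. The chain and product rules give $\|H\|_k\le C\|g\|_k\prod_{i>j}\|\beta_i\|_k$.

The remaining factor in $T_{j-1}$ is $\int\beta_jq_{X_j}H\,dx_j$, and in $T_j$ it is $\varphi_jH(c_{X_j})$. By (4),
$$|T_{j-1}-T_j|\le C\|g\|_k\,\delta_j\prod_{i>j}\|\beta_i\|_k .$$
Summing over $j$ proves (1). ∎

## B Proofs from §5

### B.1 Bump Functions

Fix a nonzero $b_0\in C^\infty$ with compact support in $(0,1)$ and $\|b_0\|_k\le1$. Let $\kappa=\int(b_0^{(k)})^2>0$. For an interval $J=(x_0,x_0+\ell)\subset I$, define
$$b_J(x)=\ell^k\,b_0\Big(\frac{x-x_0}{\ell}\Big),\qquad\gamma_J=(-1)^{k-1}\ell^{-1}b_J^{(k)},\qquad\beta_J=\gamma_J^{(k-1)}.$$
If $J\subset(c-\delta,c+\delta)$, then $\beta_J$ is a probe at $c$ of width $\delta$. Integration by parts gives
$$\int\beta_J=0,\qquad\int\beta_J\,b_J'=\kappa,\qquad\int\beta_J\,b_{\tilde J}'=0\ \text{ if }J\cap\tilde J=\varnothing.\tag{5}$$
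Since $|b_J^{(i)}|\le\ell^{k-i}$, we also have
$$\|b_J(x)\cos2\pi ay\|_k\le1\quad\text{whenever }2\pi a\ell\le1.\tag{6}$$

### B.2 Arrows

**Proof of Lemma 3.** Apply Lemma 1 with $\mathbf S=\{X\}$, $\mathbf Z=\varnothing$ and $g=\cos2\pi aw$, where $w$ is the value of $W$. The error is at most $C\delta a^k$. In the main term, $\varphi$ does not depend on $w$, and $\rho$ is Lipschitz in $w$ with constant $C$. Integrate by parts in $w$. The boundary terms vanish because $\sin2\pi aw=0$ at $0$ and $1$. The main term is therefore at most $C/a$, which proves (2).

For $t\ge1$ let $a_t=4^t$ and $\delta_t=4^{-(k+1)t}$. The intervals $J_t=(\frac12+\frac{\delta_t}2,\frac12+\delta_t)$ are disjoint. Define continuous linear functionals on $C(I^{\mathbf V})$ by
$$\Lambda_t(p)=\int\beta_{J_t}(x)\cos(2\pi a_tw)\,p .$$
By (2), $|\Lambda_t|\le C4^{-t}$ on $K^B_{W\to X}$. Hence $\Lambda_t(p)=O(4^{-t})$ for each $p\in N_{W\to X}$.

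Now let all mechanisms be trivial except
$$F_X(x\mid w)=x+\theta\sum_{t\ge1}2^{-t}\,b_{J_t}(x)\cos2\pi a_tw .$$
By (6) the series converges in $C^k$, and the model has bound $B$ for small $\theta>0$. By (5) its density satisfies $\Lambda_t(p)=\theta\kappa2^{-t-1}$, which is not $O(4^{-t})$. ∎

### B.3 Two Combinatorial Lemmas

Fix $s\ge2$. A *network array* is a function on $[d]^s$ of the form
$$A(a)=\int\rho(\omega)\prod_{j=1}^s\varphi_j(a_j,\omega)\,d\omega .$$
Here $\omega=(\omega_1,\dots,\omega_s)$ ranges over a product of probability spaces, all factors are measurable with absolute value at most $1$, and $\varphi_j$ does not depend on $\omega_j$.

A *cell* is a set $E_1\cap\dots\cap E_s\subset[d]^s$ such that membership in $E_j$ does not depend on the $j$th coordinate. An intersection of cells is a cell.

**Lemma 6.** For each $\eta>0$ there is $\nu(s,\eta)$, independent of $d$, with the following property. For every network array $A$, the set $[d]^s$ can be partitioned into at most $\nu(s,\eta)$ cells, on each of which $A$ varies by at most $\eta$.

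*Proof.* Let $\mathcal F$ be a family of proper subsets of $[s]$ that contains all sets of size $s-1$ and is upward closed among proper subsets. Consider arrays of the form
$$A(a)=\int\prod_{P\in\mathcal F}g_P(a_P,\omega_{[s]\setminus P})\,d\omega,\qquad|g_P|\le1.\tag{7}$$
A network array has this form with $\mathcal F$ the family of all proper subsets: take $g_\varnothing=\rho$, $g_{\{j\}}=\varphi_j$, and all other factors equal to $1$. We prove the claim for (7) by induction on $|\mathcal F|$.

Suppose $\mathcal F$ contains only the sets of size $s-1$. Then $A=\prod_j\int g_{[s]\setminus\{j\}}\,d\omega_j$. The $j$th factor lies in $[-1,1]$ and ignores $a_j$. Dividing the range of each factor into intervals of length at most $\eta/s$ gives the partition.

Otherwise choose $P\in\mathcal F$ of least size, so that $|P|\le s-2$. Call a function of $\omega_{[s]\setminus P}$ a *cut product* if it equals $\prod_{i\notin P}u_i$, where $|u_i|\le1$ and $u_i$ ignores $\omega_i$. Cut products are closed under negation.

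Let $\theta=\eta/4$. For each $a_P$ we make the greedy decomposition of [11]. Start with $h=g_P(a_P,\cdot)$. While some cut product $u$ has $\langle h,u\rangle>\theta$, replace $h$ by $h-\theta u$. Each step lowers $\|h\|_{L^2}^2$ by more than $\theta^2$, so there are at most $m=\lceil\theta^{-2}\rceil$ steps. Padding with zeros, we have written $g_P(a_P,\cdot)$ as $\theta$ times a sum of $m$ cut products, plus a remainder $h$ with $|\langle h,u\rangle|\le\theta$ for every cut product $u$.

Every other $P'\in\mathcal F$ contains some $i\notin P$, so $g_{P'}$ ignores $\omega_i$. For fixed $a$ and $\omega_P$, the product of the other factors in (7) is therefore a cut product. Dropping the remainder gives
$$\Big|A-\theta\sum_{t=1}^mA_t\Big|\le\theta,$$
where $A_t$ is (7) with $g_P$ replaced by the $t$th cut product.

The factor $u_i$ of that cut product depends only on $a_P$ and $\omega_{[s]\setminus(P\cup\{i\})}$, so it can be absorbed into $g_{P\cup\{i\}}$. Thus $A_t$ has the form (7) for the family $\mathcal F\setminus\{P\}$. By induction, each $A_t$ has a partition of bounded size with tolerance $\eta/(2\theta m)$. On each cell of the common refinement, $A$ varies by at most $2\theta+\eta/2=\eta$. ∎

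The next argument is that of Chandra, Furst and Lipton [8].

**Lemma 7.** For each $\nu$ there is $d$ such that every partition of $[d]^s$ into at most $\nu$ cells has a cell containing points $a$ and $a'$ with
$$a_s=\sum_{j<s}a_j,\qquad a'_s>\sum_{j<s}a'_j.$$

*Proof.* By Gallai's theorem [13], there is $r$ such that every $\nu$-coloring of $[r]^{s-1}$ has a monochromatic set $\{y,y+he_1,\dots,y+he_{s-1}\}$ with $h\ge1$. Take $d=sr$, and color $y$ by the cell containing $(y,\sum_jy_j)$.

With $\sigma=\sum_jy_j$, we obtain a cell $\bigcap_jE_j$ containing $a=(y,\sigma)$ and all the points $(y+he_j,\sigma+h)$. Let $a'=(y,\sigma+h)$. This point differs from $a$ only in coordinate $s$, and from $(y+he_j,\sigma+h)$ only in coordinate $j$. Hence it lies in every $E_j$. ∎

### B.4 Confounded Sets

**Proof of Lemma 4.** Let $\tau=(X_1,\dots,X_s;\mathbf Z)$, and let all coordinates of $c$ be $\frac12$. For $t\ge1$ put $\eta_t=4^{-st}$, and let $d_t$ be given by Lemma 7 for $\nu(s,\eta_t)^t$ cells.

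*The probes.* We choose widths $\delta_{t,j}<\frac12$ recursively in $t$, and for each $t$ in the order $j=s,\dots,1$. Having chosen $\delta_{t,j}$, divide $(\frac12+\frac{\delta_{t,j}}2,\frac12+\delta_{t,j})$ into $d_t$ equal open intervals. Write $b_{t,j,a}$ and $\beta_{t,j,a}$ for the bump and probe on the $a$th interval. We take each width small enough that
$$\delta_{t,j}\le\tfrac12\delta_{t-1,j}\ \ (t>1),\qquad2\pi d_t\delta_{t,j}\le1,\qquad\delta_{t,j}\prod_{i>j}\max_a\|\beta_{t,i,a}\|_k\le\eta_t .$$
For fixed $j$, all these intervals are disjoint. Define continuous linear maps from $C(I^{\mathbf V})$ to arrays on $[d_t]^s$ by
$$\Lambda_t(p)(a)=\int\prod_j\beta_{t,j,a_j}(x_j)\,p(x,c_{\mathbf Z},r)\,dx\,dr .$$

*Models of type $\tau$.* Take such a model with bound $B$. Its common parents $\mathbf Z$ precede $X_1$, so Lemma 1 applies with $g=1$ and $\Delta\le s\eta_t$. Each $\varphi_j$ depends only on $a_j$ and on the parents of $X_j$ among $\mathbf R$ and the latents.

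No latent is a parent of every $X_j$, since $\mathbf S$ is not confounded. No member of $\mathbf R$ is a parent of every $X_j$, by the definition of $\mathbf Z$. We can therefore group the integration variables into blocks $\omega_1,\dots,\omega_s$, possibly empty, so that $\varphi_j$ ignores $\omega_j$. Since $|\varphi_j|\le B$ and $\rho\le B^{n-s}$, the array $\Lambda_t(p)$ is uniformly within $C\eta_t$ of $B^n$ times a network array. By continuity of $\Lambda_t$, the same holds throughout $K^B_\tau$, with $C+1$ in place of $C$.

Now let $p\in N_\tau$. There are $m$ and coefficients $\lambda_1,\dots,\lambda_m$, independent of $t$, and network arrays $A_{t,i}$, such that
$$\Lambda_t(p)=\sum_{i=1}^m\lambda_iA_{t,i}+O(\eta_t)$$
uniformly in $a$. Apply Lemma 6 to each $A_{t,i}$ with tolerance $\eta_t$, and take the common refinement. For $t\ge m$ it has at most $\nu(s,\eta_t)^t$ cells. Hence there are points $a,a'$ as in Lemma 7 with
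$$|\Lambda_t(p)(a)-\Lambda_t(p)(a')|=O(4^{-st}).\tag{8}$$

*The witness.* Let $L$ be a latent of $\Gamma$ whose children include $\mathbf S$, and write $l$ for its value. Let all mechanisms be trivial except
$$F_{X_j}(x\mid l)=x+\sum_{t\ge1}2^{-t}\sum_{a=1}^{d_t}b_{t,j,a}(x)\cos2\pi al .$$
By (6) and disjointness of supports, the series converge in $C^k$ and $q_{X_j}\ge\frac12$. So this model lies in $\mathfrak M^k_\Gamma$. By (5), its density $p^*$ satisfies
$$\Lambda_t(p^*)(a)=(2^{-t}\kappa)^s\int_0^1\prod_j\cos(2\pi a_jl)\,dl .$$
The integral is $2^{-s}$ times the number of sign vectors $\sigma\in\{\pm1\}^s$ with $\sum_j\sigma_ja_j=0$. It equals $2^{1-s}$ when $a_s=\sum_{j<s}a_j$, and $0$ when $a_s>\sum_{j<s}a_j$. For $p^*$, the left side of (8) is thus $\kappa^s2^{1-s}2^{-st}$, which is not $O(4^{-st})$. Hence $p^*\notin N_\tau$. ∎

### B.5 Causal Effects

**Proof of Lemma 5.** *Fixing the order.* Let $W\prec X$. The set of $\mu\in\mathfrak P(\mathcal K_\prec)$ with $p^\mu\notin K^B_{W\to X}$ is open. It is also dense. Indeed, $\mu\mapsto p^\mu$ is affine, so if $p^\mu\in K^B_{W\to X}$, then mixing in any positive amount of the witness from Lemma 3 moves the density out of $N_{W\to X}$.

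Let $O$ be the intersection of these sets over all pairs $W\prec X$. Then $O$ is open and dense. Every rival with bound $B$ of a member of $O$ has all the arrows $W\to X$ with $W\prec X$, and hence has causal order $\prec$.

*Making room.* Replace an element of $\mathcal K_\prec$ by its tensor-product Bernstein polynomials. These converge uniformly and preserve the boundary conditions. They also preserve the bounds in Definition 2: their derivatives are averages of difference quotients, multiplied by a factor that is at most $1$, and equal to $1$ for first derivatives. Averaging with a small multiple of the trivial mechanism makes the bounds strict.

It therefore suffices to approximate a finitely supported $\mu\in O$ whose atoms are polynomial and satisfy the bounds strictly.

*Attaining the bound.* Write $\mathbf S=\{X_1\prec\dots\prec X_s\}$. Let $J_j$ be the interval of radius $\delta_j$ about $c_{X_j}$, and let $\sigma_j$ be $+1$ on its left half and $-1$ on its right half. Choose a probe $\beta_j=\gamma_j^{(k-1)}$ on $J_j$ with $(-1)^{k-1}\int\gamma_j\sigma_j=1$. Making these choices in the order $j=s,\dots,1$, we can make all $\delta_j$ and $\Delta$ as small as we wish.

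In each atom of $\mu$, replace $F=F_{X_j}$ by
$$\tilde F(x\mid w)=F(x\mid w)+E(x,w)-xE(1,w),$$
where $E(\cdot,w)$ is the $k$-fold integral from $0$ of $\mathbf 1_{J_j}\,(B\sigma_j-\partial_x^kF)$. The boundary conditions are preserved. Since $k\ge2$, the derivative $\partial^k_x\tilde F$ equals $B\sigma_j$ on $J_j$ and $\partial_x^kF$ elsewhere. Since $F$ is polynomial, every other derivative of order at most $k$ changes by $O(\delta_j)$.

For small widths, the resulting measure $\tilde\mu$ lies in $\mathfrak P(\mathcal K_\prec)$, is arbitrarily close to $\mu$, and belongs to $O$. By (3), its weights satisfy $\varphi_j\equiv B$.

*Comparing with a rival.* Take a rival of $\tilde\mu$ with bound $B$. It has order $\prec$, so Lemma 1 applies to both models with the same probes and $\mathbf Z=\varnothing$. Let $\rho$ and $\rho'$ be the two probability densities in that lemma, and let $\Phi=B^{-s}\prod_j\varphi'_j$ be formed from the rival's weights. Then $|\Phi|\le1$. The observational terms in (1) agree, so for each smooth $h$,
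$$\Big|\int h\Phi\rho'-\int h\rho\Big|\le2C\|h\|_k\Delta .$$
Taking $h=1$ gives $\int|1-\Phi|\,\rho'\le2C\Delta$. Taking $h=g$ then gives
$$\Big|\int g\rho'-\int g\rho\Big|\le4C\|g\|_k\Delta .$$
These two integrals are the expectations of $g$ under $\mathbf S:=c$ in the two models. Hence $\operatorname{osc}_{c,g}(p^{\tilde\mu})\le8C\|g\|_k\Delta$, which is less than $\varepsilon$ for small $\Delta$. ∎

### B.6 Covariate Adjustment

**Proof of Theorem 3.** The implication (a)⇒(b) is the second rule of the do-calculus [21]. The equality holds everywhere because all the densities are continuous and positive.

For (b)⇒(c), fix the latents and the nondescendants of $X$. Their joint law given $\mathbf Z=z$ is unaffected by the intervention $X:=x$. Given their values and the remaining noises, $g(Y)$ is a $C^k$ function of $x$ with uniformly bounded derivatives. Averaging gives (c).

Now suppose (a) fails. We show that (c) fails generically. Take an unblocked back-door path, and let $P$ be the observed or latent parent of $X$ on it. Then $P\notin\mathbf Z$. Delete $X$ from $\Gamma$. Since $\mathbf Z$ contains no descendant of $X$, either $P=Y$ or $P$ remains d-connected to $Y$ given $\mathbf Z$.

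Every d-connection is witnessed by a conditional dependence in some binary Bayesian network on the graph ([19]; see the proof of [3, Lem. 2]). So there is a binary network on the remaining graph in which $P$ and $Y$ are dependent given $\mathbf Z$. By a small perturbation we may take it to be strictly positive. Represent each bit by two subintervals of $I$, choosing the lengths for each latent to match its law. This gives step densities $q_V$ for $V\ne X$.

For a function $h$, let $A_h(z)$ be the integral of $h\prod_{V\ne X}q_V$ over the latents and the variables outside $\mathbf Z\cup\{X\}$. Let $\phi$ and $g$ be the bit indicators of $P$ and $Y$. Then
$$D(z)=A_1A_{\phi g}-A_\phi A_g$$
is nonzero on a set of positive measure. Approximate $\phi$, $g$ and the $q_V$ boundedly and almost everywhere by smooth functions, keeping each $q_V$ a positive conditional density. By dominated convergence, $D(z)\ne0$ for some smooth choice and some $z$. Fix these.

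For a model with density $p$, put
$$T_h(x)=\int h(y)\,p(x,y,z)\,dy,\qquad Q=T_1T_g'-T_gT_1',$$
using the marginal density of $(X,Y,\mathbf Z)$. Then $Q$ is a continuous polynomial map $\mathfrak A_\Gamma\to C(I)$. If (c) holds, then $Q=T_1^2\,(T_g/T_1)'$ satisfies $\|Q\|_{k-1}<\infty$.

Complete the smooth model above by setting $F_X=x+\phi(P)\,b(x)$ and letting the children of $X$ ignore it. Here $b\in C^k$ is small and vanishes at the endpoints, and $b^{(k)}$ is not Lipschitz. Then $T_h=A_h+A_{\phi h}b'$, so $Q=D(z)\,b''$ and $\|Q\|_{k-1}=\infty$. Apply Lemma 2 to the closed sets $\{\|\cdot\|_{k-1}\le m\}$, $m\in\mathbb N$, with $N$ their union. It follows that (c) fails generically. ∎

### B.7 Limits of Collapse

**Proof of Proposition 1.** (a) For either direction, $\mathcal M\mapsto p^{\mathcal M}$ is a homeomorphism onto the Baire space of positive $C^\infty$ densities. Its inverse is given by marginalization, division and integration. The images of the two comeager sets therefore intersect.

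(b) Let $\psi(l)=l-\frac12$, and define
$$m(x)=\int q_X\,dl,\qquad t(x)=x-\int_0^1u\,m(u)\,du,\qquad h(x,y)=\int\psi F_Y\,dl .$$
Define $\Psi:\mathfrak A_\Gamma\to\mathfrak A_\Gamma$ by
$$F_X\mapsto F_X+\psi(l)\int_0^xt\,m,\qquad F_Y\mapsto F_Y-t\,h .$$
The new functions are $C^k$. They satisfy the boundary conditions because $\int tm=0$ and $\int\psi=0$. The functions $m$, $t$ and $h$ are unchanged by $\Psi$, so reversing the two signs gives a continuous inverse. Moreover,
$$\int(q_X+\psi tm)(F_Y-th)\,dl=\int q_XF_Y\,dl,$$
so $\Psi$ preserves the observational distribution. It changes the interventional distribution function $\int F_Y\,dl$ by $-th$.

The set $O$ of models $\mathcal M\in\mathfrak M^k_\Gamma$ with $\Psi\mathcal M\in\mathfrak M^k_\Gamma$ and $h\not\equiv0$ is open. It is nonempty, since it contains every model with $h\not\equiv0$ that is sufficiently close to the trivial one. If $\mathfrak H$ is comeager, then $O\cap\mathfrak H\cap\Psi^{-1}(\mathfrak H)$ is nonempty. Any $\mathcal M$ in this intersection, together with $\Psi\mathcal M$, gives the required pair. ∎
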